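\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,setspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\ind}{\perp\!\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}

\title{A Short Identification Proof for Endogenous Quantile Regression with a Mismeasured Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
This paper gives a short proof of the identification theorem of \citet{su} for quantile regression with an endogenous regressor and additive error in the outcome. Given the control variable and the other covariates, the outcome is a linear function of one continuous regressor, with a random slope and a random intercept. Their joint distribution is identified because the slope is bounded. Since the slope also reveals the latent rank, the measurement error is the residual from regressing the intercept on the slope. The error density, the quantile coefficient functions and the copula can then be read off, with no deconvolution, rearrangement or completeness argument. The same proof covers continuous instruments with small support and errors that are only mean independent of the rank.

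\vspace{0.3in}
\noindent\textbf{Keywords:} Quantile regression, measurement error, random coefficients, control variable.
\end{abstract}

\clearpage

\section{Introduction}
\label{sec:intro}

Quantile regression \citep{kb} describes how the effect of a covariate varies with an individual's rank in the outcome distribution. Noise in the outcome changes these ranks, so even classical measurement error biases the usual estimator. \citet{hllp} show that a linear quantile model with exogenous regressors is nevertheless identified. \citet{su} allows an endogenous regressor, generated by a triangular first stage. The main result there, Theorem 2.1, identifies the coefficient functions, the error density, and the copula of the latent rank and the control variable. This paper gives a simpler proof of that theorem.

Su's proof, which adapts that of \citet{hllp}, starts from the ratio of two candidate error characteristic functions. It expands in powers of a continuous regressor and sends the frequency to zero, which matches the moments of that regressor's coefficient. A measure-preserving rearrangement then aligns the two candidates. The other coefficients are matched by differentiating in the frequency and using completeness in $L^2$ of the powers of the first coefficient, after which the rearrangement is removed. A second completeness argument gives the copula, and a deconvolution gives the error density.

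We keep the error inside the intercept until it can be subtracted. With the other covariates fixed, the outcome is $tA+B$, where $t$ is the continuous regressor, $A$ is its random coefficient, and $B$ contains everything else. The data determine the joint distribution of $(A,B)$. Because $A$ is strictly monotone in the rank, the only part of $B$ that is not a function of $A$ is the error. Hence
\[
\varepsilon=B-\E[B\mid A],\qquad Y^*=tA+\E[B\mid A],
\]
where $Y^*$ is the correctly measured outcome. From the earlier proof we retain only the first and last ingredients for identifying the coefficients: analyticity in $t$, and the recovery of a monotone function from its distribution. The intervening steps, and the separate inversions for the copula and the error, are replaced by these two identities. Neither a nonvanishing characteristic function nor any moment of the error beyond the first is used.

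Our argument draws on the literature on random coefficient regression, including \citet{bh}, \citet{bm} and \citet{masten}. Recovering the distribution of $(A,B)$ from local variation in a regressor is standard there. The version we use, which continues the characteristic function in the slope's argument only and leaves the intercept unrestricted, appears in \citet[Section 3.3]{gg}. They also point out that quantile regression is a random coefficient model and that one may condition on a control variable. We prove the case we need directly. What we add is the regression of the intercept on the slope, which to our knowledge has not been used for this identification problem.

The control variable is that of \citet{imbens}. We identify the coefficient distribution at each of its values and average afterwards, as \citet{mt} do for mean coefficients; see also \citet{ns}. As in those papers, this order of operations makes large-support instruments unnecessary.

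Section~\ref{sec:model} states the model and the theorem. Section~\ref{sec:ext} records the extension to small-support instruments, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

Throughout, $\X\subseteq\R^{d_x}$ is the support of $X$. For a chosen coordinate $p$ we write $x=(t,w)$, where $t=x_p$ and $w=x_{-p}$ collects the other coordinates. The one-sided limits of a function $g$ at $u$ are $g(u-)$ and $g(u+)$, and $\phi_\varepsilon$ is the characteristic function of $\varepsilon$. For values of $(X,V)$ or its components, ``almost every'' refers to their distribution.

\section{Model and Identification}
\label{sec:model}

The model of \citet{su} consists of the two equations
\begin{equation}\label{model}
Y=Y^*+\varepsilon=X'\beta_0(U)+\varepsilon,\qquad X_1=h(Z,\eta),
\end{equation}
where $X=(X_1,Z_1')'$, $Z=(Z_1',Z_2')'$, and the rank $U$ is uniform on $[0,1]$. The vector $Z$ is independent of $(U,\eta)$, the function $h$ is strictly monotone in the scalar $\eta$, and the CDF of $\eta$ is continuous and strictly increasing on its support. The control variable $V=F_{X_1|Z}(X_1|Z)$ is then a uniformly distributed one-to-one transformation of $\eta$. Thus $X$ is a function of $(Z,V)$ and $Z\ind(U,V)$, which gives $X\ind U\mid V$ \citep{imbens}.

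A parameter is a triple $\theta=(\beta,f_\varepsilon,f_{U|V})$, with true value $\theta_0=(\beta_0,f_{0,\varepsilon},f_{0,U|V})$. Let $P_\theta$ be the distribution of $(U,V,\varepsilon)$ with density $f_{U|V}(u|v)f_\varepsilon(e)$. For a fixed value $w$ of $X_{-p}$, define the slope and intercept under $\theta$ by
\begin{equation}\label{AB}
A=\beta_p(U),\qquad B=w'\beta_{-p}(U)+\varepsilon,
\end{equation}
and denote their conditional characteristic function by
\begin{equation}\label{Phi}
\Phi_\theta(r,s\mid w,v)=\E_\theta\big[e^{i(rA+sB)}\mid V=v\big].
\end{equation}

\begin{prop}\label{prop}
\textbf{Random Coefficient Representation}\\
Suppose the data are generated by $\theta$, with $\varepsilon\ind(Y^*,X,Z)$ and $X\ind U\mid V$. For almost every $(x,v)$, where $x=(t,w)$, and all $s\in\R$,
\begin{equation}\label{rep}
\E\big[e^{isY}\mid X=x,V=v\big]
=\phi_\varepsilon(s)\int_0^1e^{isx'\beta(u)}f_{U|V}(u|v)\,du
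=\Phi_\theta(st,s\mid w,v).
\end{equation}
\end{prop}

Each value of $t$ therefore reveals $\Phi_\theta$ along one line through the origin. The two-line verification is in Appendix A.

\subsection{Nonparametric Identification}

The following are Assumptions 1--4 of \citet{su}.

\begin{assum}\label{aX} Regressors:
\begin{enumerate}[label=(\alph*)]
\item $X$ has a finite moment of some order above two, and $\E[XX']$ is invertible.
\item There is a coordinate $p$ such that, for almost every $w$, the distribution of $X_p$ given $X_{-p}=w$ has a positive density on a nonempty open interval $I_w$.
\end{enumerate}
\end{assum}

\begin{assum}\label{aB} Coefficient functions:
\begin{enumerate}[label=(\alph*)]
\item $\beta$ maps $[0,1]$ into a product of compact intervals, and $u\mapsto x'\beta(u)$ is nondecreasing for each $x\in\X$.
\item $\beta_p$ is continuous and strictly monotone.
\end{enumerate}
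\end{assum}

\begin{assum}\label{aE} Measurement error:
\begin{enumerate}[label=(\alph*)]
\item $\varepsilon$ has a density $f_\varepsilon$ and is independent of $(Y^*,X,Z)$.
\item $\E[\varepsilon]=0$, and $\phi_\varepsilon$ has no real zeros.
\item For some $C>0$, $\E|\varepsilon|^q<q!\,C^q$ for every $q>0$.
\end{enumerate}
\end{assum}

\begin{assum}\label{aC} Copula:
\begin{enumerate}[label=(\alph*)]
\item $(U,V)$ has uniform margins and a continuous density, which is also the conditional density $f_{U|V}$.\footnote{Continuity on the open square suffices, so unbounded copula densities such as the Gaussian are allowed. If $f_{U|V}(\cdot|v)$ is only required to integrate to one for almost every $v$, discard the exceptional values of $v$ throughout the proof.}
\item For almost every $x$, the support of $V$ given $X=x$ is $[0,1]$.
\end{enumerate}
\end{assum}

Let $S$ be the set of parameters that satisfy Assumptions~\ref{aB}--\ref{aC}. Two parameters are \emph{observationally equivalent} if they imply the same $F_{Y|X,V}(\cdot|x,v)$ for almost every $(x,v)$. Since $\X$ spans $\R^{d_x}$, each coordinate of $\beta$ is a linear combination of monotone functions. In particular, $\beta$ is measurable and is continuous apart from at most countably many jumps.

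\begin{thm}\label{main}
\textbf{Nonparametric Global Identification}\\
Let Assumptions~\ref{aX}--\ref{aC} hold, and let $\theta\in S$ be observationally equivalent to $\theta_0$. Then:
\begin{enumerate}[label=(\alph*)]
\item $f_\varepsilon=f_{0,\varepsilon}$ almost everywhere on $\R$, and $f_{U|V}=f_{0,U|V}$ almost everywhere on $[0,1]^2$.
\item For every $u\in(0,1)$, $\beta(u\pm)=\beta_0(u\pm)$, and $\beta(u)=\beta_0(u)$ unless $\beta_0$ jumps at $u$.
\end{enumerate}
In particular, $\beta(u)=\beta_0(u)$ for all $u\in(0,1)$ if $\beta_0$ is continuous, or if coefficient functions are taken to be left-continuous, as quantile functions are.
\end{thm}

Appendix A proves the theorem in three steps. First, as $t$ ranges over $I_w$, equation \eqref{rep} gives $\Phi_\theta(\cdot,s\mid w,v)$ on an interval, and hence everywhere. Second, regressing $B$ on $A$ separates the error from the latent outcome. Third, the quantiles of the latent outcome give $\beta$, and $U=\beta_p^{-1}(A)$ gives the copula. From Assumption~\ref{aE}(b)--(c) we use only $\E[\varepsilon]=0$. Deleting $V$ from the argument proves identification in the exogenous model of \citet{hllp}.

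\begin{remark}
\citet{su} states the conclusion for $\beta$ as equality at all $u\in(0,1)$, interpreting $x'\beta_0$ as a quantile function in the model and invoking continuity in the proof. Under either reading, Theorem~\ref{main} gives exactly that conclusion. Some convention at jumps is unavoidable, because Assumption~\ref{aB} makes only $\beta_p$ continuous. If $X=(X_1,1)'$ with $X_1\ge0$, then $(u,\mathbf 1\{u>1/2\})'$ and $(u,\mathbf 1\{u\ge1/2\})'$ both satisfy Assumption~\ref{aB} and generate the same data.
\end{remark}

\section{Identification without Common Support}
\label{sec:ext}

Remark 1 of \citet{su} explains that the argument there needs $V$ to have full support given $X=x$, at least on a subset of $\X$. Our proof uses this condition only to ensure that $X_p$ still varies once $V$ is fixed. When the endogenous regressor plays the role of $X_p$, that variation can be assumed directly, and the independence of the error can be weakened as well.

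\begin{assum}\label{aL} Local variation and mean independence:
\begin{enumerate}[label=(\alph*)]
\item $\E[XX']$ is finite and invertible. Almost surely, the distribution of $X_1$ given $(Z_1,V)$ is not concentrated on a countable set.
\item $Z\ind(U,\eta,\varepsilon)$, $\E|\varepsilon|<\infty$, and $\E[\varepsilon\mid U]=0$.
\end{enumerate}
\end{assum}

A parameter is now a pair $\theta=(\beta,P_\theta)$, where $P_\theta$ is the joint distribution of $(U,V,\varepsilon)$. It need not have a density.

\begin{thm}\label{ext}
\textbf{Identification with Small-Support Instruments}\\
In model \eqref{model}, let $\theta$ and $\theta_0$ satisfy Assumption~\ref{aB} with $p=1$ and Assumption~\ref{aL}. If they are observationally equivalent, then $P_\theta=P_{\theta_0}$ and conclusion (b) of Theorem~\ref{main} holds.
\end{thm}

Appendix B gives the few changes needed in the proof. As an example, take $X=(X_1,1)'$ and $X_1=Z_2+\eta$, with $\eta$ uniform on $[0,1]$ and $Z_2$ uniform on $[0,\delta]$, where $0<\delta<1$. Given $X_1=t$, the control $V=\eta$ lies in $[t-\delta,t]$, so common support fails at every $x$. Given $V=v$, however, $X_1$ is uniform on $[v,v+\delta]$, so Assumption~\ref{aL}(a) holds however small $\delta$ is.

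\section{Conclusion}
\label{sec:con}

In a linear quantile model, a strictly monotone slope carries the same information as the latent rank. Once the joint distribution of slope and intercept is known, one conditional expectation therefore removes the measurement error. This proves the identification theorem of \citet{su} and shows that its conditions on the error and the instrument can be relaxed. We have not revisited the sieve estimator of that paper, whose behavior under the weaker conditions remains to be studied.

\section{Appendix}

We use three textbook facts. Probability densities that converge pointwise to a probability density converge in $L^1$ (Scheff\'e's lemma). Entire functions that agree on a set with a finite accumulation point are equal (the identity theorem). A distribution on $\R^2$ is determined by its characteristic function.

\subsection{Appendix A: Proofs of Results in Section \ref{sec:model}}

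\begin{proof}[\textbf{Proof of Proposition~\ref{prop}}]
As $V$ is a function of $(X,Z)$, we have $\varepsilon\ind(Y^*,X,V)$, so the left side of \eqref{rep} is $\phi_\varepsilon(s)\E[e^{isx'\beta(U)}\mid X=x,V=v]$. The first equality now follows from $X\ind U\mid V$, and the second from $tA+B=x'\beta(U)+\varepsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
By Proposition~\ref{prop}, for almost every $(t,w,v)$,
\begin{equation}\label{eq}
\Phi_\theta(st,s\mid w,v)=\Phi_{\theta_0}(st,s\mid w,v)\quad\text{for all }s\in\R.
\end{equation}
We first remove the null set. The integral in \eqref{rep} is continuous in $(x,v)$, because $\beta$ is bounded and $v\mapsto f_{U|V}(\cdot|v)$ is $L^1$-continuous by Scheff\'e's lemma. By Assumption~\ref{aC}(b), for almost every $x$ equation \eqref{eq} holds at a dense set of $v$. It therefore holds on all of $\X\times(0,1)$. Also, for almost every $w$ the closed set $\{t:(t,w)\in\X\}$ has conditional probability one, and so contains $I_w$. Let $\W$ be the set of such $w$.

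\medskip
\emph{Step 1: The distribution of $(A,B,V)$.} Fix $w\in\W$, $v\in(0,1)$ and $s\ne0$. Since $A$ is bounded under each parameter, $\Phi_\theta(r,s\mid w,v)$ and $\Phi_{\theta_0}(r,s\mid w,v)$ are entire functions of $r$. By \eqref{eq} they agree on the interval $sI_w$, hence for all $r$. By continuity they also agree when $s=0$. Thus $(A,B)$ has the same distribution given $V=v$ under both parameters. As $V$ is uniform under both, $(A,B,V)$ has the same distribution under both.

\medskip
\emph{Step 2: Regression of $B$ on $A$.} Let $m(a)$ be a Borel version of $\E[B\mid A=a]$ for this common distribution. By Assumption~\ref{aB}(b), conditioning on $A=\beta_p(U)$ is the same as conditioning on $U$. Since $\E_\theta[\varepsilon\mid U]=0$, we obtain $m(A)=w'\beta_{-p}(U)$ almost surely under $P_\theta$. Hence, for any $x=(t,w)$,
\begin{equation}\label{key}
\varepsilon=B-m(A),\qquad x'\beta(U)=tA+m(A).
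\end{equation}
The same identities hold under $P_{\theta_0}$, with $\beta_0$ in place of $\beta$ and the same $m$. It follows that $f_\varepsilon=f_{0,\varepsilon}$ almost everywhere, and that $x'\beta(U)$ and $x'\beta_0(U)$ have the same distribution.

\medskip
\emph{Step 3: The coefficients and the copula.} If $g$ is nondecreasing and $u\in(0,1)$, the $u$th quantile of $g(U)$ is $g(u-)$, because $P(g(U)\le y)\ge u$ exactly when $g(u-)\le y$. Step 2 therefore gives $x'\beta(u-)=x'\beta_0(u-)$ for every $u\in(0,1)$ and every $x=(t,w)\in\X$ with $w\in\W$. These $x$ have probability one, so they span $\R^{d_x}$ by Assumption~\ref{aX}(a). Thus $\beta(u-)=\beta_0(u-)$, and taking limits from the right gives $\beta(u+)=\beta_0(u+)$. Monotonicity now yields
\[
x'\beta_0(u-)\le x'\beta(u)\le x'\beta_0(u+)\qquad\text{for all }x\in\X,
\]
so $\beta(u)=\beta_0(u)$ unless $\beta_0$ jumps at $u$. This proves (b). In particular, the continuous functions $\beta_p$ and $\beta_{0,p}$ coincide, so $(U,V)=(\beta_{0,p}^{-1}(A),V)$ under both parameters. By Step 1, $f_{U|V}=f_{0,U|V}$ almost everywhere.
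\end{proof}

\subsection{Appendix B: Proofs of Results in Section \ref{sec:ext}}

\begin{proof}[\textbf{Proof of Theorem~\ref{ext}}]
Define $\Phi_\theta$ by \eqref{Phi}, using a regular conditional distribution of $(U,\varepsilon)$ given $V$. Since $X$ is a function of $(Z,V)$ and $Z\ind(U,V,\varepsilon)$, we have $X\ind(U,\varepsilon)\mid V$. The conditional characteristic function of $Y$ is again $\Phi_\theta(st,s\mid w,v)$, so \eqref{eq} holds for almost every $(t,w,v)$.

Here $X_{-p}=Z_1$ is independent of $V$. By Fubini's theorem there is a set $\W$ of probability one such that, for each $w\in\W$ and Lebesgue-almost every $v$, equation \eqref{eq} holds on a set of $t$ with conditional probability one. This set is uncountable by Assumption~\ref{aL}(a), so it has a finite accumulation point. Step 1 applies with this set in place of $I_w$, and shows that $(A,B,V)$ has the same distribution under both parameters.

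The identities \eqref{key} require of the error only that $\E_\theta[\varepsilon\mid U]=0$, so they still hold. Step 3 then gives conclusion (b) and $\beta_1=\beta_{0,1}$. Finally,
\[
(U,V,\varepsilon)=\big(\beta_{0,1}^{-1}(A),\,V,\,B-m(A)\big)
\]
almost surely under both parameters, and hence $P_\theta=P_{\theta_0}$.
\end{proof}

\end{document}
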